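# Tight Unique Games Hardness for Scheduling Orders on Restricted Related Machines and Applications to Unrelated Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonpreemptive scheduling of orders, each consisting of several jobs, with the goal of minimizing the weighted sum of order completion times. The best known guarantee on unrelated machines is 27/2, and the best known inapproximability bound is 2. In the first part of the paper we consider related machines on which each job is restricted to a given set of machines. Assuming the Unique Games Conjecture, we show that the approximability threshold of this problem, without release dates, is exactly $1/(1-\ln 2)\approx 3.2589$. The algorithm is unconditional. The lower bound holds even for disjoint orders of unit weight, and it applies in particular to unrelated machines. In the second part we develop a rounding technique for arbitrary unrelated machines. It gives a 4.44-approximation algorithm without release dates and a 5.58-approximation algorithm with release dates.

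## 1 Introduction

**Problem description and basic results.** An instance consists of a set $M$ of machines, a set $J$ of $n$ jobs, and a family $O$ of nonempty subsets of $J$, called *orders*. Job $j$ needs $p_{ij}\in\mathbb Q_{>0}\cup\{\infty\}$ time units on machine $i$, and it must run on a single machine without interruption. Order $L$ has a weight $w_L\ge0$ and is completed at time $C_L=\max_{j\in L}C_j$, where $C_j$ is the completion time of job $j$. The problem of minimizing $\sum_L w_LC_L$ is denoted by $R||\sum w_LC_L$. We add $r_{ij}$ to the second field if job $j$ cannot start on machine $i$ before a release date $r_{ij}$.

Correa, Skutella and Verschae [5] gave the first constant factor algorithms for this setting. Their guarantees are $27/2$, and $4+\varepsilon$ when preemption and migration are allowed. Lindermayr, Liu and Megow [12] lowered the preemptive guarantee to $2+\varepsilon$. Without preemption they obtained 10.874 for related machines and 7.249 for identical machines, both with release dates. To our knowledge, $27/2$ is still the best published guarantee for unrelated machines.

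**Restricted related machines.** A standard special case of unrelated machines combines speeds with eligibility constraints. Job $j$ has a size $p_j$ and a set $M_j\subseteq M$ of eligible machines, and machine $i$ has a speed $s_i$. Then $p_{ij}=p_j/s_i$ for $i\in M_j$, and $p_{ij}=\infty$ otherwise. We denote this problem by $Q|M_j|\sum w_LC_L$. It contains identical machines, related machines and restricted assignment.

**Relation to other scheduling problems.** With a single order we obtain $R||C_{\max}$, for which Lenstra, Shmoys and Tardos [11] gave a 2-approximation algorithm. If every job has only one eligible machine, the problem contains the concurrent open shop, which also admits a 2-approximation algorithm [13]. For the concurrent open shop, a factor of $2-\varepsilon$ was ruled out under the Unique Games Conjecture by Bansal and Khot [2] and by Kumar et al. [10], and under $P\ne NP$ by Sachdeva and Saket [17]. The same bound holds for overlapping orders on one machine, under a stronger variant of the conjecture [1,5].

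Thus, assigning jobs to machines can be done within a factor of 2, and so can sequencing the orders. With preemption, both can be done together within $2+\varepsilon$. No lower bound above 2 was known for the nonpreemptive problem.

**Our Contribution.** For $c>0$ define

$$\rho_c:=\left(\int_0^1\frac{\alpha}{1+c\alpha}\,d\alpha\right)^{-1}=\frac{c^2}{c-\ln(1+c)}.$$

Then $\rho_1=1/(1-\ln2)\approx3.2589$, $\rho_2\approx4.4376$ and $\rho_3\approx5.5772$. We prove the following bounds, each up to an arbitrarily small $\varepsilon>0$.

| Machines | Lower bound (Unique Games) | Algorithm | Algorithm with release dates |
|---|---|---|---|
| Restricted related | $\rho_1$ | $\rho_1$ | $\rho_2$ |
| Unrelated | $\rho_1$ | $\rho_2$ | $\rho_3$ |

All algorithms are deterministic and run in polynomial time. The lower bound assumes the Unique Games Conjecture of Khot [8]. A proof of the conjecture was recently announced [15], and with that result our lower bound only needs $P\neq NP$.

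The first row settles the approximability of $Q|M_j|\sum w_LC_L$. Together with [12], the lower bound also shows that scheduling orders without preemption is strictly harder to approximate than scheduling them with preemption. We do not determine the exact threshold for general unrelated machines.

The lower bound rests on a family of trees in which every schedule has makespan at least 1, although a random schedule finishes each job at expected time at most about $1-\ln 2$. The idea of forcing jobs towards the root of a tree, one level at a time, is taken from the power-of-preemption construction in [5]. We use orders to tie many copies of a tree together, by a reduction in the style of [2,10].

Our algorithms use an interval-indexed linear program [7,5] and a random threshold with nonuniform density, as in [18,16,12]. On restricted related machines the rounding step specializes the unsplittable flow technique of Dinitz, Garg and Goemans [6]. On unrelated machines it exploits that our linear program charges a job for the time it occupies before it finishes.

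## 2 A $(\rho_1+\varepsilon)$-Approximation for $Q|M_j|\sum w_LC_L$

We first reduce the scheduling problem to a rounding problem. This reduction is valid for unrelated machines. All release dates are zero until Section 5.

Scale time so that all processing times are at least 1. Some optimal schedule ends by time $T=\max_{i,j}r_{ij}+\sum_j\max\{p_{ij}:p_{ij}<\infty\}$. Fix a rational $\varepsilon>0$ and let $\tau_\ell=(1+\varepsilon)^{\ell-1}$ for $\ell=1,\dots,q$, where $q$ is the first index with $\tau_q\ge T$. We call these numbers *grid points*.

A *placement* is a triple $v=(i,j,\ell)$ with $r_{ij}+p_{ij}\le\tau_\ell$. Its length is $p_v=p_{ij}$ and its end is $e_v=\tau_\ell$. We write $p_v(t)$ for the length of $[e_v-p_v,e_v]\cap[0,t]$. In particular, $p_v(0)=0$, and $p_v(t)=p_v$ for $t\ge e_v$. Let $V(i)$ be the set of placements on machine $i$, and $V(j)$ the set of placements of job $j$. Consider the linear program

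$$\text{[LP]}\qquad\min\ \sum_{L\in O}w_L\Big(1+\sum_{\ell=1}^{q-1}(\tau_{\ell+1}-\tau_\ell)(1-z_{L\ell})\Big)$$

$$\sum_{v\in V(j)}y_v=1\qquad\text{for all } j,\tag{1}$$

$$\sum_{v\in V(i)}p_v(\tau_\ell)\,y_v\le\tau_\ell\qquad\text{for all } i,\ell,\tag{2}$$

$$z_{L\ell}\le\sum_{v\in V(j):\,e_v\le\tau_\ell}y_v\qquad\text{for all } L,\ j\in L,\ \ell,\tag{3}$$

$$y_v\ge0\qquad\text{for all }v.\tag{4}$$

**Lemma 1.** *The value of [LP] is at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* Take an optimal schedule that ends by time $T$. If job $j$ runs on machine $i$, set $y_v=1$ for $v=(i,j,\ell)$, where $\tau_\ell$ is the first grid point not smaller than $C_j$. The interval of $v$ is the true processing interval of $j$ shifted to the right. Hence $p_v(t)$ is at most the processing that $j$ receives in $[0,t]$, which gives (2).

Set $z_{L\ell}=1$ if $C_L\le\tau_\ell$, and $z_{L\ell}=0$ otherwise. Order $L$ then contributes $w_L$ times the first grid point not smaller than $C_L$. This is at most $(1+\varepsilon)w_LC_L$. □

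A *fractional assignment* is a vector $x$ satisfying (1) and (4). For such a vector let

$$G_i(x,t):=\sum_{v\in V(i)}p_v(t)\,x_v .$$

A *$c$-rounding* of $x$ is a subset $X$ of the support of $x$ that contains exactly one placement of every job and satisfies

$$\sum_{v\in X\cap V(i):\,e_v\le t}p_v\ \le\ G_i(x,t)+ct\qquad\text{for every machine } i\text{ and grid point }t.\tag{5}$$

Let $(y,z)$ be an optimal solution of [LP]. For $\alpha\in(0,1]$, let $t_j(\alpha)$ be the first grid point $t$ with $\sum_{v\in V(j):e_v\le t}y_v\ge\alpha$, and let $Y_j\ge\alpha$ be the value of this sum. For $v\in V(j)$ define

$$x^\alpha_v=\begin{cases}y_v/Y_j&\text{if } e_v\le t_j(\alpha),\\0&\text{otherwise.}\end{cases}\tag{6}$$

This is a fractional assignment. It depends on $\alpha$ only through the numbers $t_j(\alpha)$, which are nondecreasing in $\alpha$. Thus there are at most $nq$ distinct vectors $x^\alpha$.

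**Algorithm: Threshold-LP**

1. Compute an optimal solution $(y,z)$ of [LP].
2. For each distinct vector $x^\alpha$:
   - (a) Compute a $c$-rounding $X$ of $x^\alpha$.
   - (b) On each machine $i$, process the jobs of $X\cap V(i)$ in nondecreasing order of $e_v$, each as early as possible.
3. Return the cheapest schedule found.

**Lemma 2.** *Without release dates, Threshold-LP returns a schedule of cost at most $(1+\varepsilon)\rho_c\,\mathrm{OPT}$.*

*Proof.* Fix $\alpha$ and let $t_L(\alpha)=\max_{j\in L}t_j(\alpha)$. Since $x^\alpha\le y/\alpha$, constraint (2) gives $G_i(x^\alpha,t)\le t/\alpha$ at every grid point $t$. By (5), a job $j$ with placement $v\in X$ is completed by time $(1/\alpha+c)e_v$. Moreover, $e_v\le t_j(\alpha)$. Therefore

$$C_L\le\frac{1+c\alpha}{\alpha}\,t_L(\alpha).\tag{7}$$

We may assume that $z_{L\ell}$ equals the minimum over $j\in L$ of the right-hand side of (3). Then $t_L(\alpha)>\tau_\ell$ holds exactly when $\alpha>z_{L\ell}$, and so

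$$\int_0^1t_L(\alpha)\,d\alpha=1+\sum_{\ell=1}^{q-1}(\tau_{\ell+1}-\tau_\ell)(1-z_{L\ell}).$$

Draw $\alpha$ from $(0,1]$ with density $\rho_c\,\alpha/(1+c\alpha)$. By (7), the expected cost of the resulting schedule is at most $\rho_c$ times the value of [LP]. The cheapest schedule costs no more than this, and Lemma 1 completes the proof. □

It remains to compute a 1-rounding. Sort the placements of each machine by their ends, breaking ties arbitrarily, and call an initial segment of such a list a *prefix*. The next lemma is essentially the theorem of Dinitz, Garg and Goemans [6] for a network with one path per machine. We include a direct proof.

**Lemma 3.** *Let $x$ be a fractional assignment on restricted related machines. In polynomial time one can find a subset $X$ of its support, with one placement per job, such that every prefix $P$ satisfies*

$$\sum_{v\in X\cap P}p_v\le\sum_{v\in P}p_vx_v+\max_{v\in P}p_v.$$

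*In particular, $X$ is a 1-rounding of $x$.*

*Proof.* Call a placement *fractional* if its current value lies strictly between 0 and 1. Call a prefix *open* if it contains at least two fractional placements. We modify $x$ in steps. Each step changes only fractional values, makes at least one of them integral, preserves (1), and does not increase the load $\sum_{v\in P}p_vx_v$ of any open prefix $P$.

Suppose first that some machine has exactly one fractional placement $v$. Set $x_v=1$ and set the other values of its job to 0. Loads increase only on this machine, which has no open prefix.

Otherwise, every fractional placement $v$ has a *partner* $v'$, defined as the first fractional placement other than $v$ on the same machine. Every open prefix of that machine contains $v'$.

Write $j(v)$ for the job of $v$, and start at any fractional placement $v_0$. Given $v_r$, choose a fractional placement $v_{r+1}\ne v_r'$ of the job $j(v_r')$. It exists by (1). Stop at the first index $b$ such that $j(v_b)=j(v_a)$ for some $a<b$. With $\chi_v$ denoting a unit vector, let

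$$\Delta=\sum_{r=a}^{b-1}\left(\frac{\chi_{v_r}}{p_{j(v_r)}}-\frac{\chi_{v_r'}}{p_{j(v_r')}}\right).$$

The entries of $\Delta$ sum to zero on the placements of each job. Also $\Delta\ne0$. If $b=a+1$, this holds because $v_a\ne v_a'$. If $b>a+1$, the job $j(v_{a+1})$ occurs only through the two distinct placements $v_a'$ and $v_{a+1}$.

The $r$-th summand affects a single machine $i$. It adds load $1/s_i$ at $v_r$ and removes load $1/s_i$ at $v_r'$, so it does not increase the load of an open prefix. We move $x$ in direction $\Delta$ until some value becomes integral.

After polynomially many steps $x$ is integral. Consider the first moment at which a prefix $P$ is not open. Its load is then at most its initial load, and at most one of its values can still change. This proves the inequality.

For $P=\{v\in V(i):e_v\le t\}$, the initial load is at most $G_i(x,t)$ and every length is at most $t$. This gives (5) with $c=1$. □

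Combining Lemmas 2 and 3 and rescaling $\varepsilon$, we obtain the upper bound.

**Theorem 1.** *For every $\varepsilon>0$ there is a $\big(1/(1-\ln2)+\varepsilon\big)$-approximation algorithm for $Q|M_j|\sum w_LC_L$.*

## 3 A Matching Lower Bound

We first construct an instance without orders, in which every schedule finishes some job late but each individual job is usually early in a suitable random schedule.

Fix an integer $K\ge1$, let $N=2K+3$, and define

$$d_h:=\frac{h}{K+h}\qquad\text{for }h=1,\dots,K.$$

These numbers increase with $h$ and are at most $1/2$. We build instances $I_K,I_{K-1},\dots,I_0$, each with a distinguished *root* machine. Every machine has a *level* and is the *home* of $K$ jobs. The level of a job is the level of its home.

**Base Case.** Instance $I_K$ consists of one machine of level $K$ and its $K$ jobs, each with processing time $1/(2K)$.

**Iterative Procedure.** To obtain $I_k$ from $I_{k+1}$, create a new root of level $k$. It is the home of $K$ new jobs, each of which takes time $1/(K+k)$ on it. For each new job, create $N$ fresh copies of $I_{k+1}$. The job can also be processed on the roots of these $N$ copies, where it takes time $d_{k+1}$. All other processing times are infinite.

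The eligible job–machine pairs of $I_0$ form a tree. Give the jobs of level $k$ size $K!/k!$, and give the machines of level $k$ speed $(K+k)K!/k!$. This produces exactly the processing times above, so $I_0$ is an instance with restricted related machines.

**Lemma 4.** *Every nonpreemptive schedule of $I_0$ has makespan at least 1.*

*Proof.* Assume that the makespan is less than 1. We show by downward induction on the level that all jobs run at home. Jobs of level $K$ have no other choice. If all jobs of level $k+1$ run at home, they put load

$$\frac{K}{K+k+1}=1-d_{k+1}$$

on every machine of level $k+1$. No job of level $k$ can be added to such a machine, so these jobs also run at home. The machine of level 0 therefore has load $K\cdot(1/K)=1$, a contradiction. □

Let $J_0$ be the job set of $I_0$. Let $\Omega=\{1,\dots,K\}\cup\{*\}$ and $d_*=1$. Let $\nu$ be the distribution on $\Omega$ with $\nu(*)=1/(2K+2)$ that gives equal probability to the other $K$ symbols.

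**Lemma 5.** *There is a distribution $\mu$ on $\Omega^{J_0}$ with the following properties.*

- *(i) For every $\omega$ in the support of $\mu$, there is a schedule of $I_0$ with $C_j\le d_{\omega_j}$ for all $j\in J_0$.*
- *(ii) Every marginal of $\mu$ equals $\nu$.*
- *(iii) The support of $\mu$ is closed under replacing entries by $*$.*

*Proof.* Each machine independently ranks its $K$ home jobs by a uniformly random permutation. On a machine of level $k$, the jobs of rank at most $k$ stay at home and run in order of rank. Each job of larger rank becomes a *guest* on one of its $N$ other machines, chosen independently and uniformly. A machine receives at most one guest, and it processes that guest first.

Consider a job of level $k$ and rank $h$.

- If $h>k$, it finishes at time $d_{k+1}\le d_h$.
- If $h\le k$ and its home has no guest, it finishes at time $h/(K+k)\le d_h$.
- If $h\le k$ and its home has a guest, it finishes by time $2d_k\le1$.

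Set $\omega_j=*$ if the home of $j$ has a guest, and let $\omega_j$ be the rank of $j$ otherwise. Then (i) holds.

The event that the home of $j$ has a guest is independent of the rank of $j$, and its probability is at most $1/N<\nu(*)$. Now overwrite each $\omega_j$ independently by $*$, with the probability in $(0,1)$ that makes $\Pr[\omega_j=*]=\nu(*)$. This preserves (i) and establishes (ii) and (iii). □

### Hardness of $Q|M_j|\sum w_LC_L$

A *unique game* consists of a bipartite graph $(A\cup B,E)$ without isolated vertices, a label set $\Lambda$, and a permutation $\pi_e$ of $\Lambda$ for every edge. A labeling $\lambda$ satisfies the edge $e=(a,b)$ if $\pi_e(\lambda(a))=\lambda(b)$. We use the following form of the conjecture, which Khot and Regev [9] showed to be equivalent to the original one.

**Unique Games Conjecture.** *For every $\zeta>0$ there is a label set $\Lambda$ such that, for unique games in which all vertices of $A$ have the same degree, it is NP-hard to distinguish between two cases.*

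- *Yes: some labeling satisfies all edges incident to a set $A'\subseteq A$ with $|A'|\ge(1-\zeta)|A|$.*
- *No: every labeling satisfies at most a $\zeta$ fraction of the edges.*

For $g:\Omega^\Lambda\to[0,1]$ and $r\in\Lambda$, the *influence* $\mathrm{Inf}_r(g)$ is the expected variance of $g$ when all coordinates except $r$ are fixed. It is always taken with respect to $\nu^\Lambda$. It is at most 1 and is a convex function of $g$.

**Theorem 2 (Mossel [14, Theorem 1.14]).** *Let $\mu$ be a distribution on $\Omega^{J_0}$ with all marginals equal to $\nu$. Suppose that for every partition of $J_0$ into two nonempty parts, the maximal correlation between the two parts is less than 1. Then for every $\delta>0$ there is $\theta>0$, independent of $\Lambda$, with the following property. If $g:\Omega^\Lambda\to[0,1]$ has mean at least $\delta$ under $\nu^\Lambda$ and all its influences are at most $\theta$, then*

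$$\mathbb E\prod_{j\in J_0}g(y^j)>0,$$

*where the columns $(y^j_r)_{j\in J_0}$, for $r\in\Lambda$, are drawn independently from $\mu$.*

The distribution of Lemma 5 satisfies the hypothesis. Indeed, on a finite space, correlation 1 means that a nonconstant function of the first part almost surely equals a function of the second part. By (iii), every possible value of the first part occurs together with the all-$*$ value of the second part. The first function would therefore be constant.

We also need a smoothing operator. Let $\eta=1/(2K+1)$. For $f:\Omega^\Lambda\to[0,1]$ define $(Uf)(y)=\mathbb E f(x)$, where $x$ is obtained from $y$ by replacing each coordinate independently by $*$ with probability $\eta$. Note that $(1-\nu(*))(1-\eta)=K/(K+1)$. Hence, if $y$ has distribution $\nu^\Lambda$, then $x$ is uniform on $\Omega^\Lambda$.

**Lemma 6.** *Every $f:\Omega^\Lambda\to[0,1]$ satisfies $\sum_{r\in\Lambda}\mathrm{Inf}_r(Uf)\le1/\eta$.*

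*Proof.* Let $u$ be the uniform distribution on $\Omega$, so that $u\ge(1-\eta)\nu$. On one coordinate, $U\varphi=(1-\eta)\varphi+\eta\varphi(*)$. If $\mathbb E_u\varphi=0$, then $\mathbb E_\nu U\varphi=0$ and

$$\|U\varphi\|_\nu^2=(1-\eta)^2\,\mathrm{Var}_\nu(\varphi)\le(1-\eta)\|\varphi\|_u^2 .$$

Let $f=\sum_{S\subseteq\Lambda}f_S$ be the orthogonal (Efron–Stein) decomposition of $f$ under $u^\Lambda$. Taking tensor products, $\sum_SUf_S$ is the corresponding decomposition of $Uf$ under $\nu^\Lambda$, and $\|Uf_S\|_\nu^2\le(1-\eta)^{|S|}\|f_S\|_u^2$. Therefore

$$\sum_r\mathrm{Inf}_r(Uf)=\sum_S|S|\,\|Uf_S\|_\nu^2\le\max_{s\ge0}s(1-\eta)^s\cdot\|f\|_u^2\le\frac1\eta.\qquad\square$$

**The reduction.** Given a unique game, we create one order of weight 1 for each pair $(a,x)\in A\times\Omega^\Lambda$. We create a separate copy of $I_0$, with its own machines and jobs, for every choice of

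- a vertex $b\in B$,
- edges $e_j=(a_j,b)$ for $j\in J_0$, not necessarily distinct, and
- vectors $x^j\in\Omega^\Lambda$ for $j\in J_0$, such that every column $(x^j_r)_{j\in J_0}$ lies in the support of $\mu$.

Job $j$ of this copy belongs to the order $(a_j,\,x^j\circ\pi_{e_j})$, where $(x\circ\pi)_r=x_{\pi(r)}$. The orders are disjoint, and they are nonempty by (ii). For fixed $K$ and $\Lambda$, the construction takes polynomial time.

Let

$$\kappa_K:=\frac1{K+1}\Big(1+\sum_{h=1}^K\frac h{K+h}\Big)$$

be the average of $d_h$ over $h\in\Omega$. As $K\to\infty$, it converges to $\int_0^1\frac{\alpha}{1+\alpha}\,d\alpha=1-\ln2$.

**Lemma 7.** *In the Yes case there is a schedule with average order completion time at most $\kappa_K+\zeta$.*

*Proof.* Let $\lambda$ and $A'$ be as in the Yes case. Schedule the copy given by $b$, $(e_j)$ and $(x^j)$ according to (i), applied to the column indexed by $\lambda(b)$. All jobs then finish by time 1.

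Consider an order $(a,x)$ with $a\in A'$, and a job $j$ of this order in some copy. The edge $e_j$ is satisfied, so

$$x_{\lambda(a)}=x^j_{\pi_{e_j}(\lambda(a))}=x^j_{\lambda(b)}.$$

Thus every job of the order finishes by time $d_h$, where $h=x_{\lambda(a)}$. The average of this bound over $x$ is $\kappa_K$. The orders with $a\notin A'$ form at most a $\zeta$ fraction of all orders. □

**Lemma 8.** *Let $0<\delta<1/2$, let $\theta$ be given by Theorem 2, and let $\zeta<\delta\eta\theta^2/4$. In the No case, every schedule has average order completion time at least $1-2\delta$.*

*Proof.* Call an order *early* if it is completed strictly before time 1. Suppose that at least a $2\delta$ fraction of the orders is early. Let $f_a(x)=1$ if $(a,x)$ is early, and $f_a(x)=0$ otherwise. For $b\in B$ define

$$g_b(y)=\mathbb E_{e=(a,b)}\,(Uf_a)(y\circ\pi_e),$$

where $e$ is a uniformly random edge at $b$.

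Fix vectors $(y^j)_{j\in J_0}$ whose columns lie in the support of $\mu$. Independently for each $j$, choose a random edge $e_j=(a_j,b)$, and obtain $x^j$ from $y^j$ as in the definition of $U$. Then $\prod_jg_b(y^j)$ is the probability that all the orders $(a_j,x^j\circ\pi_{e_j})$ are early. By (iii), these orders contain all jobs of one copy of $I_0$. By Lemma 4, they cannot all be early. Hence

$$\mathbb E\prod_{j\in J_0}g_b(y^j)=0\qquad\text{for every }b\in B.\tag{8}$$

Choose $b$ with probability proportional to its degree. Since all vertices of $A$ have the same degree, the expected mean of $g_b$ equals the fraction of early orders. So, with probability at least $\delta$, the mean of $g_b$ is at least $\delta$. For each such $b$, Theorem 2 and (8) yield a label $\lambda(b)$ with $\mathrm{Inf}_{\lambda(b)}(g_b)>\theta$. By convexity, at least a $\theta/2$ fraction of the edges $e=(a,b)$ at $b$ satisfies

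$$\mathrm{Inf}_{\pi_e^{-1}(\lambda(b))}(Uf_a)\ge\theta/2 .$$

By Lemma 6, each set $\{r:\mathrm{Inf}_r(Uf_a)\ge\theta/2\}$ has at most $2/(\eta\theta)$ elements. If it is nonempty, choose $\lambda(a)$ uniformly from it. Label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least

$$\delta\cdot\frac\theta2\cdot\frac{\eta\theta}2>\zeta,$$

which contradicts the No case. □

Choose first $K$ large, then $\delta$ small, and finally $\zeta$ small. The ratio $(1-2\delta)/(\kappa_K+\zeta)$ between the two cases is then arbitrarily close to $1/(1-\ln2)$. We have proved that Theorem 1 is best possible.

**Theorem 3.** *Assume the Unique Games Conjecture. For every $\varepsilon>0$, it is NP-hard to approximate $Q|M_j|\sum w_LC_L$, and hence $R||\sum w_LC_L$, within a factor of $1/(1-\ln2)-\varepsilon$. This holds even if the orders are disjoint and have unit weight, and the eligible job–machine pairs form a forest whose components have size bounded in terms of $\varepsilon$.*

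## 4 A $(\rho_2+\varepsilon)$-Approximation for $R||\sum w_LC_L$

The proof of Lemma 3 fails on unrelated machines, because moving jobs around a cycle need not preserve loads. Rounding all prefixes with an error of a constant number of jobs is the subject of a conjecture of Bansal, Rohwedder and Svensson [4].

Condition (5) asks for less. Its error term grows with time, and $G_i(x,t)$ also counts placements that start before $t$ and end after it. This allows us to charge the rounding error on each time interval to the length of that interval. We combine the counting argument of [11] with a merging of consecutive time intervals, an idea used for flow time by Bansal and Kulkarni [3].

Let $x^0$ be a fractional assignment and write $G_i(t)=G_i(x^0,t)$. We maintain a set $S$ of placements and, for each machine $i$, a set $\mathcal T_i$ of grid points called *checkpoints*. For $b\in\mathcal T_i$, let $b^-$ and $b^+$ be its predecessor and successor in $\mathcal T_i\cup\{0,\infty\}$.

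**Algorithm: Merge Intervals**

1. Let $S$ be the support of $x^0$, and let every $\mathcal T_i$ contain all grid points.
2. While some checkpoint remains:
   - (a) Find a vertex $x$ of the polytope of fractional assignments that are supported on $S$ and satisfy $G_i(x,b)=G_i(b)$ for all $i$ and all $b\in\mathcal T_i$. Replace $S$ by the support of $x$.
   - (b) Delete one checkpoint $b\in\mathcal T_i$, on some machine $i$, for which
   $$D(i,b):=\sum_{v\in S\cap V(i):\ b^-<e_v<b^+}(1-x_v)\ \le\ 2 .$$
3. For each job, select any one of its placements in $S$.

The polytope in Step 2(a) is never empty, since it contains the previous value of $x$ (initially $x^0$).

**Lemma 9.** *A checkpoint as required in Step 2(b) always exists.*

*Proof.* Let $k=\sum_i|\mathcal T_i|\ge1$. The polytope is defined by $n+k$ equations and nonnegativity constraints, so the vertex $x$ has $|S|\le n+k$. By (1),

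$$\sum_{v\in S}(1-x_v)=|S|-n\le k.$$

On a fixed machine, each point lies in at most two of the open intervals $(b^-,b^+)$. The $k$ numbers $D(i,b)$ thus sum to at most $2k$, and one of them is at most 2. □

**Lemma 10.** *On unrelated machines, Merge Intervals computes a 2-rounding of $x^0$ in polynomial time.*

*Proof.* There are $|M|q$ iterations, and each solves a linear program of polynomial size.

Fix a machine $i$ and a grid point $t$. Let $S_t=\{v\in S\cap V(i):e_v\le t\}$, and let $b$ be the largest element of $\mathcal T_i\cup\{0\}$ with $b\le t$. We claim that throughout the algorithm

$$\sum_{v\in S_t}\big(p_v-p_v(b)\big)\ \le\ G_i(t)-G_i(b)+2(t-b).\tag{9}$$

Initially $b=t$, and both sides are zero. Shrinking $S$ cannot increase the left-hand side. The only other relevant event is the deletion of $b$, which replaces $b$ by $b^-$ in (9). The left-hand side then grows by $\sum_{v\in S_t}\sigma_v$, where

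$$\sigma_v=p_v(b)-p_v(b^-)\in[0,\,b-b^-].$$

Every $v\in S_t$ with $\sigma_v>0$ satisfies $b^-<e_v\le t<b^+$, so it is counted in $D(i,b)$. Therefore

$$\begin{aligned}\sum_{v\in S_t}\sigma_v&=\sum_{v\in S_t}x_v\sigma_v+\sum_{v\in S_t}(1-x_v)\sigma_v\\&\le G_i(x,b)-G_i(x,b^-)+D(i,b)\,(b-b^-)\\&\le G_i(b)-G_i(b^-)+2(b-b^-).\end{aligned}$$

The last step uses that $b$ is a checkpoint and that $b^-$ is a checkpoint or 0. The final expression is exactly the growth of the right-hand side of (9), which proves the claim.

At termination $b=0$, and (9) reads $\sum_{v\in S_t}p_v\le G_i(t)+2t$. Thus (5) holds with $c=2$ for any selection in Step 3. □

Using this rounding in Threshold-LP and applying Lemma 2 gives the following result.

**Theorem 4.** *For every $\varepsilon>0$ there is a $\big(4/(2-\ln3)+\varepsilon\big)$-approximation algorithm for $R||\sum w_LC_L$. In particular, there is a 4.44-approximation algorithm.*

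## 5 Further Results

Release dates increase the parameter $c$ by one.

**Theorem 5.** *For every $\varepsilon>0$ there is a $(\rho_2+\varepsilon)$-approximation algorithm for $Q|M_j,r_{ij}|\sum w_LC_L$ and a $(\rho_3+\varepsilon)$-approximation algorithm for $R|r_{ij}|\sum w_LC_L$.*

*Proof.* Lemmas 1, 3 and 10 hold unchanged. Run Threshold-LP and respect the release dates in Step 2(b). Consider a placement $v\in X$. Its job, and all jobs that precede it on its machine, are released by time $e_v$. After time $e_v$ the machine is therefore busy until this job finishes. By (5), the job is completed by time $(1/\alpha+c+1)e_v$. The proof of Lemma 2 now applies with $c+1$ in place of $c$. □

Theorem 5 also improves the guarantees of 10.874 for related machines and 7.249 for identical machines in [12] to 4.44.

Two gaps remain. Under the Unique Games Conjecture, the threshold of $R||\sum w_LC_L$ lies between $\rho_1$ and $\rho_2$. By Lemma 2, a polynomial-time 1-rounding on unrelated machines would show that it equals $\rho_1$, but we do not know whether such a rounding always exists. We also do not know whether release dates raise the threshold.
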